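\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Scalar Quantization Minimizes the Key Rate for a\\
Scalar Gaussian Source under Full Causal Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider secure source coding under squared error, where the eavesdropper causally observes both the source and the reconstruction and the leakage per source symbol must vanish. For an i.i.d.\ real source with a symmetric log-concave density, in particular a Gaussian source, we determine the least key rate over all block codes with unrestricted communication. It equals the entropy of the best time-shared scalar quantizer. For every source in $\R^d$ with finite second moment, the corresponding formula holds to within one nat. The converse rests on a new general inequality: Wyner's common information is at least the functional information. As a corollary, we obtain the exact key rate of single-input LQG control when past states and inputs are public.
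\end{abstract}

\section{Introduction}

In the secrecy model of Schieler and Cuff \cite{sc}, an encoder describes a source $X^n$ through a public message of rate $R$, using a secret key of rate $R_0$. A decoder produces actions $Y^n$. The eavesdropper sees the message, and before time $i$ she is also told $X^{i-1}$ and $Y^{i-1}$. We call this \emph{full causal disclosure}. For finite alphabets, the achievable rates and payoffs $\Pi$ are described by
\begin{align}
R&\ge I(X;U,V),\label{r1}\\
R_0&\ge I(X,Y;V|U),\label{r2}\\
\Pi&\le\min_{z(\cdot)}\E[\pi(X,Y,z(U))],\label{r3}
\end{align}
where $X-(U,V)-Y$ \cite[Theorem 1]{sc}. The variable $U$ is surrendered to the eavesdropper, and the key protects $V$.

Satpathy and Cuff \cite{sat}, motivated by secure control, evaluated this region when $(X,Y,U)$ is prescribed and jointly Gaussian. They proved that a Gaussian $V$ is then optimal. A designer, however, is usually given only the source and a cost, and may choose the law of $Y$ freely. Song, Cuff and Poor \cite{song} showed that non-Gaussian choices can then do better for a quadratic payoff. We are not aware of a converse that identifies the best choice when the source must remain unpredictable.

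We therefore ask: how much key is needed to reproduce a Gaussian source with mean squared error $D$, if the eavesdropper is to learn nothing about the next source symbol? In \eqref{r1}--\eqref{r3} this makes $U$ independent of $X$. The task is then to minimize Wyner's common information $C(X;Y)$ \cite{wyner} over \emph{all} reconstructions $Y$, with time sharing. If only the source is disclosed, the answer is Shannon's rate-distortion function $R(D)$ \cite[Corollary 4]{sc}. Disclosing the actions changes the problem, because past actions reveal the codeword in use. The decoder can hide the codeword with private noise, as it does in \cite{sat}, but the noise adds distortion.

We show that neither block quantization nor decoder noise saves any key. It is optimal to quantize each symbol separately, compress the indices and apply a one-time pad. Scalar quantization is known to be optimal when the reproduction is \emph{required} to be causal \cite{ng}, and secrecy under that requirement is studied in \cite{km}. Our codes have no such restriction.

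The converse has two parts. First, we bound Wyner's common information from below by the functional information. This quantity comes from one-shot channel simulation: it appears in Li and El Gamal \cite[Proposition 1]{le} and is developed in \cite{gf,fhal}. The bound relaxes our problem to quantization with cells that cover each point $k$ times. Second, we show that for symmetric log-concave densities the cells of an optimal $k$-fold cover are intervals, so that the cover splits into $k$ ordinary quantizers. For $k=1$ the interval property is classical \cite{gl}. For $k>1$ it does not follow from the nearest-neighbor rule, and we use second-order and finite exchange arguments.

\section{Notation}

Logarithms are natural, and $\eta(t)=-t\log t$ with $\eta(0)=0$. We write $X-V-Y$ for a Markov chain, $|\cdot|$ for the Euclidean norm, and $\|P-P'\|\in[0,1]$ for total variation distance. Random variables take values in Polish spaces.

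A \emph{quantizer} is a measurable map $q:\R^d\to\R^d$ with finite range. Let $R_Q(D)$ be the infimum of the average of $H(q(X))$ over finite time-sharings of quantizers for which the average of $\E|X-q(X)|^2$ is at most $D$. For $d=1$ this is the convexified rate-distortion function of entropy-constrained scalar quantization.

Wyner's common information is $C(X;Y)=\inf_{X-V-Y}I(X,Y;V)$. When $I(X;Y)<\infty$, let $r_y(x)$ be the density of $P_{X,Y}$ with respect to $P_X\times P_Y$, and let $w_y(z)=P_X(r_y>z)$. The \emph{functional information} \cite{fhal} is
\begin{equation}
I_F(X\to Y)=\int\!\!\int_0^\infty\eta(w_y(z))\,dz\,P_Y(dy).
\end{equation}
If $Y$ has finite range and $W_y(x)=P(Y=y|X=x)$, a change of variable gives
\begin{equation}
I_F(X\to Y)=\sum_y\int_0^1\eta\big(P_X(W_y>z)\big)\,dz.\label{iffin}
\end{equation}

\section{Main Result}

Let $X_1,X_2,\dots$ be i.i.d.\ copies of $X\in\R^d$, with $\E|X|^2<\infty$. A code of length $n$ uses a key $K$, independent of $X^n$ and uniform on at most $e^{nR_0}$ values. It consists of a stochastic encoder $P_{M|X^n,K}$ and a stochastic decoder $P_{Y^n|M,K}$. The size of the public message $M$ is unrestricted. Let $R_0^*(D)$ be the infimum of the rates $R_0$ for which a sequence of codes satisfies
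\begin{align}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E|X_i-Y_i|^2&\le D,\label{dist}\\
\lim_{n\to\infty}\frac1n\sum_{i=1}^nI(X_i;M,X^{i-1},Y^{i-1})&=0.\label{sec}
\end{align}
Condition \eqref{sec} says that, under log-loss, the eavesdropper asymptotically predicts no better than the prior.

\begin{theorem}\label{main}
Let $D>0$.
\begin{enumerate}
\item[(a)] If $d=1$ and $X$ has a symmetric log-concave density, then
\begin{equation}
R_0^*(D)=R_Q(D).
\end{equation}
\item[(b)] For every $X\in\R^d$ with finite second moment,
\begin{equation}
R_Q(D)-1\le R_0^*(D)\le R_Q(D).
\end{equation}
\end{enumerate}
In both cases, every key rate above $R_Q(D)$ is achievable with an equal communication rate and with $M$ independent of $(X^n,Y^n)$.
\end{theorem}

The converse uses the following inequality, which needs no assumption on the shape of the distribution.

\begin{theorem}\label{ineq}
For any $X,Y$ with $I(X;Y)<\infty$,
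\begin{equation}
I_F(X\to Y)\le C(X;Y).
\end{equation}
\end{theorem}

\subsection{Interpretation}

Let $X\sim\mathcal N(0,1)$, $0<D<1$ and $\rho=\sqrt{1-D}$. By \cite{sat,xlc}, the best jointly Gaussian design needs the key rate
\begin{equation}
\frac12\log\frac{1+\rho}{1-\rho}=R(D)+\log(1+\rho).
\end{equation}
As $D\to0$, this exceeds $R(D)$ by one bit. By Theorem~\ref{main} and \cite{gp}, the true price of disclosing the actions tends to $\frac12\log_2(\pi e/6)\approx0.25$ bit. As $D\to1$, the Gaussian design needs about $\sqrt{1-D}$, whereas $R_0^*(D)\sim(1-D)/2$ by \cite{mn}. So the Gaussian design can lose an unbounded factor.

The proof also covers a prescribed Gaussian leak $U$ of a scalar Gaussian source, as in \cite{sat}. Apply \eqref{single} below conditionally on $U$. It shows that for every $(V,Y)$ with distortion at most $D$, the rate \eqref{r2} is at least $R_Q(D)$ for the source $X-\E[X|U]$. Quantizing this residual, with public time sharing, approaches the bound.

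Theorem~\ref{ineq} has a consequence for channel simulation. The one-shot cost $\inf H(Y|Z)$, over $Z$ independent of $X$ with $Y$ a function of $(X,Z)$, is at most $I_F(X\to Y)+1$, and it equals $I_F(X\to Y)$ for binary $Y$ \cite[Theorem 1, Proposition 7]{fhal}. Hence it is at most $C(X;Y)+1$ in general, and at most $C(X;Y)$ for binary $Y$.

Two questions remain open. We do not know whether (a) holds for all sources, and we do not determine the key rate when the communication rate is held below $R_Q(D)$.

\subsection{Secure Control}

We now turn to the application proposed in \cite{sat}. Consider the single-input plant
\begin{equation}
X_{t+1}=AX_t+bY_t+W_t,\qquad X_t\in\R^d,\quad Y_t\in\R,
\end{equation}
with $X_0=0$, $Y_0=0$, $(A,b)$ stabilizable and $W_t$ i.i.d.\ $\mathcal N(0,\Sigma)$. For weights $\Psi\succ0$ and $r>0$, let $\Phi$ be the stabilizing solution of the Riccati equation
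\begin{equation}
\Phi=\Psi+A^T\Phi A-\Gamma F^TF,\qquad\Gamma=r+b^T\Phi b,\qquad F=\Gamma^{-1}b^T\Phi A.
\end{equation}
The cost over horizon $n$, with terminal weight $\Phi$, is
\begin{equation}
J_n=\frac1n\E\Big[\sum_{t=1}^n(X_t^T\Psi X_t+rY_t^2)+X_{n+1}^T\Phi X_{n+1}\Big].
\end{equation}
At time $t$ the past $\mathcal H_t=(X^{t-1},Y^{t-1})$ is known to everyone, including the controller. The sensor draws a public message $M_t$ of unrestricted size given $(K,M^{t-1},\mathcal H_t,X_t)$. The controller then draws $Y_t$ given $(K,M^t,\mathcal H_t)$, with no delay. The key is independent of the noise and uniform on at most $e^{nR_0}$ values. Secrecy means $\frac1n\sum_{t=1}^nI(X_t;M^t|\mathcal H_t)\to0$.

\begin{corollary}\label{control}
Suppose $F\Sigma F^T>0$ and $J>\operatorname{tr}(\Phi\Sigma)$. The infimum of the key rates that allow secrecy and $\limsup J_n\le J$ is
\begin{equation}
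R_Q\!\left(\frac{J-\operatorname{tr}(\Phi\Sigma)}{\Gamma}\right),
\end{equation}
where $R_Q$ is evaluated for the source $\mathcal N(0,F\Sigma F^T)$.
\end{corollary}

\section{Proof}

We work with supporting lines. Write $P=P_X$ and
\begin{equation}
\Lambda(\la)=\inf_q\big\{H(q(X))+\la\E|X-q(X)|^2\big\}.
\end{equation}
Since $R_Q$ is finite, convex and non-increasing on $(0,\infty)$,
\begin{equation}
R_Q(D)=\sup_{\la\ge0}\{\Lambda(\la)-\la D\}.\label{dual}
\end{equation}
The term with $\la=0$ is zero, so we fix $\la>0$.

\subsection{Proof of Theorem~\ref{ineq}}

Let $X-V-Y$, and let $\Theta$ be uniform on $(0,1)$ and independent of $(X,V,Y)$. Define the rank
\begin{equation}
\tau_v(x,\theta,y)=P_{X|V=v}\big(r_y>r_y(x)\big)+\theta\,P_{X|V=v}\big(r_y=r_y(x)\big).
\end{equation}
Define $\tau(x,\theta,y)$ in the same way with $P_X$ in place of $P_{X|V=v}$. Then $\tau=\int\tau_v\,P_V(dv)$.

For fixed $y$, the rank $\tau(X',\Theta,y)$ is uniform on $(0,1)$ when $X'\sim P_X$. Since $P_{X,Y}\ll P_X\times P_Y$, it follows that $\tau(X,\Theta,Y)>0$ almost surely. Given $(V,Y)=(v,y)$, the Markov chain says that $X\sim P_{X|V=v}$. Hence $\tau_V(X,\Theta,Y)$ is uniform as well, and its logarithm has mean $-1$.

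The ratio $\tau_v/\tau$ has mean one under $P_{X,\Theta,Y}\times P_V$. The variational bound for relative entropy therefore gives
\begin{equation}
I(X,Y;V)=I(X,\Theta,Y;V)\ge\E\log\frac{\tau_V(X,\Theta,Y)}{\tau(X,\Theta,Y)}=-1-\E\log\tau(X,\Theta,Y).\label{var}
\end{equation}
For $X'\sim P_X$, the event $\{r_y(X')>z\}$ is contained in $\{\tau(X',\Theta,y)\le w_y(z)\}$, and both have probability $w_y(z)$. Writing $r_y=\int_0^\infty 1\{r_y>z\}\,dz$, we get
\begin{equation}
-\E\big[r_y(X')\log\tau(X',\Theta,y)\big]=\int_0^\infty\!\!\int_0^{w_y(z)}(-\log t)\,dt\,dz=\int_0^\infty\eta(w_y(z))\,dz+1,
\end{equation}
because $\int_0^\infty w_y(z)\,dz=1$. Averaging over $P_Y$ shows that the right side of \eqref{var} is $I_F(X\to Y)$.\hfill$\square$

\subsection{Reduction to Covers}

A \emph{cell} is a measurable function $s:\R^d\to[0,1]$, and we identify a set with its indicator. The mass, centroid and cost of a cell are
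\begin{equation}
m_s=\int s\,dP,\qquad y_s=\frac1{m_s}\int xs\,dP,\qquad c(s)=\eta(m_s)+\la\int|x-y_s|^2s\,dP.
\end{equation}
Cells of zero mass have zero cost and are discarded. A \emph{$k$-cover} is a finite list of cells with $\sum_is_i=k$. Let $\Lambda_{\rm cov}$ be the infimum of $\frac1k\sum_ic(s_i)$ over all integers $k\ge1$ and all $k$-covers.

Under \eqref{sec} the eavesdropper's posterior is only close to $P$, so the next lemma allows a perturbed source.

\begin{lemma}\label{reduce}
There is a bounded function $\gamma$ on $[0,1]$, with $\gamma(\eps)\to\gamma(0)=0$ as $\eps\to0$, such that the following holds. If $X'\sim P'$ has finite second moment and $X'-V-Y$, then
\begin{equation}
I(X',Y;V)+\la\E|X'-Y|^2\ge\Lambda_{\rm cov}-\gamma(\|P'-P\|).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\E|Y|^2<\infty$. Then $Y$ is an $L^2$ limit of finite-range functions of $Y$, so by data processing we may assume that $Y$ has finite range. Let $W_y(x)=P(Y=y|X'=x)$. Choose measurable integers $n_y(x)\ge0$ with $\sum_yn_y=k$ and $|n_y-kW_y|\le1$. Every point lies in exactly $k$ of the sets $S_{y,j}=\{n_y\ge j\}$, $1\le j\le k$. Moreover,
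\[
\frac1k\sum_j\eta(P'(S_{y,j}))=\int_0^1\eta\big(P'(n_y/k>z)\big)\,dz.
\]
By \eqref{iffin} and dominated convergence, as $k\to\infty$,
\begin{equation}
\frac1k\sum_{y,j}\Big[\eta(P'(S_{y,j}))+\la\int_{S_{y,j}}|x-y|^2dP'\Big]\to I_F(X'\to Y)+\la\E|X'-Y|^2.\label{lim}
\end{equation}

Let $\eps=\|P'-P\|$ and $\phi=d(P\wedge P')/dP$, so that $\int(1-\phi)\,dP=\eps$. The cells $\phi1_{S_{y,j}}$, together with $k$ copies of $1-\phi$, form a $k$-cover. Replacing $P'$ by the smaller measure $P\wedge P'$ does not increase the distortion terms in \eqref{lim}. It lowers the masses by $k\eps$ in total, and $\eta'\ge-1$ on $(0,1]$, so the sum of the entropy terms grows by at most $k\eps$. Finally,
\[
c(1-\phi)\le\eta(\eps)+\la\sqrt\eps+\la\E\big[|X|^2;\,|X|^2>\eps^{-1/2}\big].
\]
Let $\gamma(\eps)$ be $\eps$ plus this bound, and apply Theorem~\ref{ineq}.
\end{proof}

\subsection{Optimal Covers}

To a cell $s$ attach the usual entropy-constrained encoding cost \cite{clg}
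\begin{equation}
f_s(x)=-\log m_s+\la|x-y_s|^2.
\end{equation}
Take two $k$-covers $(s_i)$ and $(s_i')$ with the same index set, with masses $m_i>0$ and $m_i'\ge0$ and centroids $y_i$ and $y_i'$. Writing $f_i=f_{s_i}$, we have
\begin{equation}
\sum_ic(s_i')=\sum_i\int f_is_i'\,dP-\sum_im_i'\log\frac{m_i'}{m_i}-\la\sum_im_i'|y_i'-y_i|^2.\label{id}
\end{equation}
Both mass vectors sum to $k$. So the middle sum is non-negative, and it is positive if any mass changes.

\begin{lemma}\label{onenat}
For every source, $\Lambda_{\rm cov}\ge\Lambda(\la)-1$.
\end{lemma}

This one-nat rounding loss is familiar from minimum entropy set cover \cite{cfj} and from \cite{fhal}. We include the short argument.

\begin{proof}
Given a $k$-cover, assign each $x$ to $k$ indices with the smallest values $f_i(x)$. By \eqref{id} the cost does not increase, so we may assume that the cells are sets. Give the cells independent uniform times in $(0,1)$, and map $x$ to the centroid of the earliest cell containing it. The expected distortion is $1/k$ times the total distortion of the cover. If cell $i$ has time $t$, it retains the expected mass $m_i(1-t)^{k-1}$. By concavity of $\eta$, the expected entropy is at most
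\[
\sum_i\int_0^1\eta\big(m_i(1-t)^{k-1}\big)\,dt=\frac1k\sum_i\eta(m_i)+\frac{k-1}k.\qedhere
\]
\end{proof}

The next lemma removes the loss.

\begin{lemma}\label{exact}
If $d=1$ and $P$ has a symmetric log-concave density $p$, then $\Lambda_{\rm cov}=\Lambda(\la)$.
\end{lemma}

\begin{proof}
A quantizer gives a $1$-cover, so $\Lambda_{\rm cov}\le\Lambda(\la)$. For the reverse inequality, translate and rescale so that $p$ is even and $\la=1/2$. We work in the interior of the support, where $p$ is positive and continuous, and we ignore null sets.

Fix $k$ and an upper bound on the number of cells. These covers form a weak-$*$ compact set. The cost is weak-$*$ continuous, since it depends continuously on the moments of order $0$, $1$ and $2$ of each cell. So an optimal cover exists.

We will show that all its cells are intervals. This suffices. At each interior point as many intervals end as begin, and pairing them splits the cover into $k$ partitions. Each partition costs at least $\Lambda(\la)$.

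\medskip\noindent\emph{Step 1: Local conditions.}
For $i\ne j$ and almost every $x$,
\begin{equation}
s_i(x)>0\ \text{ and }\ s_j(x)<1\quad\Longrightarrow\quad f_i(x)<f_j(x).\label{order}
\end{equation}
Otherwise, moving weight from $s_i$ to $s_j$ would lower the cost by \eqref{id}. Since $k$ is an integer, one fractional value $s_i(x)$ forces a second, and the two contradict \eqref{order}. So the cells are sets, and $x$ belongs to the $k$ cells with the smallest $f_i(x)$. The differences $f_i-f_j$ are affine, so every cell is a finite union of intervals.

Say that a cell \emph{exits} or \emph{enters} at an interior point $x$ if one of its components ends or begins there. Some cell exits at $x$ if and only if another enters. Suppose $Z$ exits and $Z'$ enters at $x$. By \eqref{order}, the affine function $f_Z-f_{Z'}$ changes sign from negative to positive at $x$. Its slope is $y_{Z'}-y_Z$. Using \eqref{order} again,
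\begin{equation}
f_Z(x)=f_{Z'}(x),\qquad y_Z<y_{Z'},\qquad Z'\cap(-\infty,x)\subset Z,\qquad Z\cap(x,\infty)\subset Z'.\label{event}
\end{equation}
Now move $(x-\eps,x)$ from $Z$ to $Z'$. The first sum on the right of \eqref{id} grows by $(y_{Z'}-y_Z)p(x)\eps^2/2+o(\eps^2)$. Expanding the other two sums to the same order, optimality gives
\begin{equation}
y_{Z'}-y_Z\ge p(x)\left[\frac{1+(x-y_Z)^2}{m_Z}+\frac{1+(x-y_{Z'})^2}{m_{Z'}}\right].\label{second}
\end{equation}

We also use an elementary comparison with the uniform density. If an interval $Z$ has endpoint $x$, then
\begin{equation}
\begin{aligned}
m_Z&\le2p(x)|y_Z-x|&&\text{if }p\le p(x)\text{ on }Z,\\
m_Z&\ge2p(x)|y_Z-x|&&\text{if }p\ge p(x)\text{ on }Z.
\end{aligned}\label{flat}
\end{equation}
Indeed, the point of $Z$ separated from $x$ by mass $u$ is at distance at least $u/p(x)$ in the first case and at most $u/p(x)$ in the second. Integrate over $0<u<m_Z$.

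\medskip\noindent\emph{Step 2: An extremal cell.}
Suppose some cell is not an interval. Among such cells, let $S$ have the largest centroid. Write $y=y_S$ and $m=m_S$. Reflecting the cover if necessary, we may assume $y\ge0$.

Let $S_0=(x_0,x_1)$ be the leftmost component of $S$, where $x_0=-\infty$ is allowed. Let $S_1=S\setminus S_0$, and let $x_2>x_1$ be the left end of $S_1$. Some cell $T$ enters at $x_1$. Its centroid exceeds $y$, so $T$ is an interval, with left endpoint $x_1$. Put
\[
p_1=p(x_1),\qquad a=y_T-x_1>0,\qquad\beta=x_1-y,\qquad\mu=m_T/m.
\]
Then \eqref{event} and \eqref{second} give
\begin{equation}
\mu=e^{(a^2-\beta^2)/2},\qquad a+\beta\ge\frac{p_1}{m_T}\big[1+a^2+(1+\beta^2)\mu\big].\label{pair}
\end{equation}
Steps 3--5 show that $S_0$ is long. Step 6 uses this to improve the cover by filling part of the gap $(x_1,x_2)$.

\medskip\noindent\emph{Step 3: $\beta>0$.}
Suppose $\beta\le0$. Since $a+\beta>0$, we have $t:=(a^2-\beta^2)/2>0$. Hence $(1+\beta^2)e^t\ge2t+\beta^2=a^2$, and \eqref{pair} gives
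\begin{equation}
a+\beta>2a^2p_1/m_T.\label{bad}
\end{equation}
If $x_1\ge0$, then $m_T\le2ap_1$ by \eqref{flat}, and \eqref{bad} contradicts $\beta\le0$.

So let $x_1=-\ell<0$. Since $y_T>0$, we have $T=(-\ell,\ell')$ with $\ell<\ell'\le\infty$. Define $v>0$ by
\[
2v^2p_1=m_Ty_T=\int_\ell^{\ell'}x\,p(x)\,dx.
\]
We claim that $a\ge v$. As $a=\ell+y_T$, this is clear if $v\le\ell$, so assume $v>\ell$. By log-concavity there is $\kappa\ge0$ with $p(x)\le p_1e^{-\kappa(x-\ell)}$ for all $x$. If $\kappa v\ge1$, then $2v^2\le\ell/\kappa+1/\kappa^2<2v^2$, which is absurd. Thus $\kappa\ell<\ell/v<1$, and
\[
P\big((-\ell,\ell)\big)\le2p_1\int_0^\ell e^{\kappa u}du\le2\ell p_1(1+\kappa\ell)\le p_1(2\ell+2\ell^2/v).
\]
By \eqref{flat}, $P((\ell,\ell'))^2\le2p_1\int_\ell^{\ell'}(x-\ell)p(x)\,dx\le4v^2p_1^2$. Therefore
\[
\frac{m_T}{p_1}\le2v+2\ell+\frac{2\ell^2}v\le\frac{2v^2}{v-\ell}.
\]
This says $y_T\ge v-\ell$, which proves the claim. Now \eqref{bad} gives $y_T-y>2v^2p_1/m_T=y_T$, contradicting $y\ge0$.

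\medskip\noindent\emph{Step 4: $\beta\ge1$.}
We now know that $x_1>y\ge0$, so $p\le p_1$ to the right of $x_1$. We have
\begin{equation}
m_T\le2ap_1,\qquad m\ge2\beta p_1.\label{masses}
\end{equation}
The first bound is \eqref{flat}. For the second, if $x_0\le-x_1$ then $m\ge2x_1p_1\ge2\beta p_1$. Otherwise $p\ge p_1$ on $S_0$, and we use \eqref{flat} together with $y_{S_0}\le y$.

From \eqref{pair} and \eqref{masses},
\[
(1+\beta^2)\mu\le a^2+2a\beta-1\le a^2(1+\beta^2).
\]
So $\mu\le a^2$, that is, $\beta^2\ge a^2-4\log a$. If $a\le1$, the right side is at least $1$. If $a>1$, it exceeds $a^{-2}$, so $a\beta>1$. In that case $a>\beta$ would give
\[
\log\mu=\frac{a\beta}2\Big(\frac a\beta-\frac\beta a\Big)>\log\frac a\beta,
\]
whereas $\mu\le a/\beta$ by \eqref{masses}. Hence $\beta\ge a>1$.

\medskip\noindent\emph{Step 5: If $\alpha=y_{S_0}-x_0$, then $\alpha\beta\ge1$.}
Suppose $\alpha<1/\beta$. Then $L=x_1-x_0$ is finite, and $L\ge\alpha+\beta>2\alpha$. On $(0,L)$, the density $h(u)=p(x_0+u)/m_{S_0}$ has mean $\alpha$. Let $g(u)\propto e^{-\nu u/L}$ be the density on $(0,L)$ with $g(L)=h(L)$. Thus $\nu\in\R$ solves $\nu/(e^\nu-1)=Lp_1/m_{S_0}$.

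The function $\log(h/g)$ is concave and vanishes at $L$. So $h-g$ is first non-positive and then non-negative, and the mean of $g$ is at most $\alpha<L/2$. It follows that $\nu>0$ and
\[
\frac\alpha L\ge\frac1\nu-\frac1{e^\nu-1}\ge\frac1{2+\nu},\qquad
\frac{Lp_1}m\le\frac\nu{e^\nu-1}\le e^{-\nu/2}\le e^{1-L/(2\alpha)}.
\]
Combining this with \eqref{pair}, \eqref{masses} and $L\ge\alpha+\beta$,
\begin{equation}
\frac{\sqrt e}2\le\frac{e^{a^2/2}}{2a}\le\frac{p_1e^{a^2/2}}{m_T}=\frac{p_1e^{\beta^2/2}}m
\le\frac1{\alpha+\beta}\exp\Big(\frac12+\frac{\beta^2}2-\frac\beta{2\alpha}\Big).
\end{equation}
The last expression is strictly increasing in $\alpha\in(0,\beta]$. At $\alpha=1/\beta\le\beta$ it equals $\sqrt e/(\beta+1/\beta)\le\sqrt e/2$. This contradicts $\alpha<1/\beta$.

\medskip\noindent\emph{Step 6: An improving exchange.}
Since $S$ enters at $x_2$, some cell $T'$ exits there. By \eqref{event},
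\[
T'=B\cup S_0\cup G\cup S_1',\qquad B\subset(-\infty,x_0),\quad G\subset(x_1,x_2),\quad S_1'\subset S_1.
\]
Both $G$ and $S_1\setminus S_1'$ have positive mass. For a set $Z$ disjoint from $G$, let $\Delta(Z)=c(Z\cup G)-c(Z)$. We will show that $\Delta(T'\setminus G)>\Delta(S)$. Moving $G$ from $T'$ to $S$ then lowers the cost, which is the desired contradiction.

Put $\zeta=y_G-y_Z$ and $\theta=m_G/(m_Z+m_G)$. Then
\begin{equation}
\Delta(Z)=\eta(m_Z+m_G)-\eta(m_Z)+\tfrac12m_Z\theta\zeta^2+\tfrac12\int_G(x-y_G)^2dP.\label{delta}
\end{equation}
Adding mass to $Z$ at a point $t$ changes $c(Z)$ at the rate $f_Z(t)-1$. It therefore changes $\Delta(Z)$ at the rate
\begin{equation}
f_{Z\cup G}(t)-f_Z(t)=\log(1-\theta)+\theta\zeta(y_Z-t)+\tfrac12\theta^2\zeta^2.\label{rate}
\end{equation}
Let $B^*=(t_0,x_0)$ be the interval with the same mass as $B$. We turn $S$ into $T'\setminus G$ in three moves, during which $y_Z\le y<y_G$. If $B$ is empty, only the second move is needed.

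First, add $B^*$ from right to left, so that $Z=S\cup(t,x_0)$. By \eqref{masses} and the argument for \eqref{flat}, which applies to any set to the right of $x_1$,
\[
\zeta\ge y_G-y\ge\beta+\frac{m_G}{2p_1}\ge\beta\Big(1+\frac{m_G}m\Big)\ge\frac\beta{1-\theta}.
\]
By log-concavity, $p(t+u)/p(x_0+u)$ is non-decreasing in $u$. So the law of $X-t$ given $X\in(t,x_1)$ stochastically dominates the law of $X-x_0$ given $X\in S_0$. Hence $y_Z-t\ge y_{(t,x_1)}-t\ge\alpha$. By Step 5, the rate \eqref{rate} is at least $\log(1-\theta)+\theta/(1-\theta)\ge0$. So $\Delta$ does not decrease.

Second, remove $S_1\setminus S_1'$ gradually. Its points satisfy $t>y_G>y_{Z\cup G}>y_Z$, so $f_{Z\cup G}(t)<f_Z(t)$. Removing them strictly increases $\Delta$.

Third, replace $B^*$ by $B$. The mass is unchanged and the centroid does not increase, so $\Delta$ does not decrease, by \eqref{delta}. We have reached $T'\setminus G$, and the proof is complete.
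\end{proof}

In particular, Lemmas~\ref{reduce} and~\ref{exact} give, for symmetric log-concave $X$,
\begin{equation}
\inf_Y\big\{C(X;Y)+\la\E(X-Y)^2\big\}=\Lambda(\la).\label{single}
\end{equation}
Here the upper bound comes from $V=Y=q(X)$.

\subsection{Achievability Proof}

Let $R_0>R_Q(D)$. Choose finitely many quantizers and a public schedule with average distortion at most $D$ and average entropy below $R_0$. Compress the quantized sequence to an index with at most $e^{nR_0}$ values. One value is reserved for a failure event of vanishing probability, on which the decoder outputs zeros. Since $\E|X|^2<\infty$, \eqref{dist} holds.

Send the index with a one-time pad. Then $M$ is independent of $(X^n,Y^n)$. Also, $Y^{i-1}$ is a function of $X^{i-1}$ and the failure indicator $\chi$. The sum in \eqref{sec} is therefore at most $\sum_iI(X_i;\chi|X^{i-1})\le\log2$.

\subsection{Converse Proof}

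Take codes satisfying \eqref{dist} and \eqref{sec}, and put $U_i=(M,X^{i-1},Y^{i-1})$. Given $(M,K)$, the sequences $X^n$ and $Y^n$ are independent. Hence $X_i-(U_i,K)-Y_i$. As in \cite{sc},
\begin{equation}
nR_0\ge H(K)\ge I(K;X^n,Y^n|M)=\sum_{i=1}^nI(X_i,Y_i;K|U_i).\label{chain}
\end{equation}
Apply Lemma~\ref{reduce} conditionally on $U_i$, with $V=K$. With $\eps_i=\|P_{X_i|U_i}-P\|$, we obtain
\begin{equation}
R_0+\frac\la n\sum_i\E|X_i-Y_i|^2\ge\Lambda_{\rm cov}-\frac1n\sum_i\E\gamma(\eps_i).\label{conv}
\end{equation}
By \eqref{sec} and Pinsker's inequality, $\frac1n\sum_i\E\eps_i^2\to0$. Since $\gamma$ is bounded and tends to zero at zero, the last term of \eqref{conv} vanishes. Thus $R_0+\la D\ge\Lambda_{\rm cov}$ for every $\la>0$. By \eqref{dual}, Lemma~\ref{exact} gives part (a) of Theorem~\ref{main} and Lemma~\ref{onenat} gives part (b).\hfill$\square$

\subsection{Proof of Corollary~\ref{control}}

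Let $\xi_t=-FW_{t-1}$ and $\tilde Y_t=Y_t+F(AX_{t-1}+bY_{t-1})$. The $\xi_t$ are i.i.d.\ $\mathcal N(0,F\Sigma F^T)$, and $Y_t+FX_t=\tilde Y_t-\xi_t$. Completing squares with the Riccati equation gives
\begin{equation}
J_n=\frac{n+1}n\operatorname{tr}(\Phi\Sigma)+\frac\Gamma n\sum_{t=1}^n\E(\xi_t-\tilde Y_t)^2.
\end{equation}
The cost constraint is therefore a distortion constraint with $D=(J-\operatorname{tr}(\Phi\Sigma))/\Gamma$.

For the converse, put $U_t=(M^t,\mathcal H_t)$, so that $\xi_t-(U_t,K)-\tilde Y_t$. Expand $I(K;M^n,X^n,Y^n)$ in the order $M_1,(X_1,Y_1),M_2,\dots$ and drop the message terms. This gives
\[
nR_0\ge\sum_tI(X_t,Y_t;K|U_t)\ge\sum_tI(\xi_t,\tilde Y_t;K|U_t).
\]
Since $W_{t-1}$ is independent of $\mathcal H_t$, we also have $I(\xi_t;U_t)\le I(X_t;M^t|\mathcal H_t)$. The argument following \eqref{chain} now yields $R_0\ge R_Q(D)$.

For achievability, let $R_0>R_Q(D)$ and schedule quantizers $q_t$ as before. It suffices to deliver $\tilde Y_t=q_t(\xi_t)$ at time $t$. We reuse the part of the key that remains secret, an idea found in \cite{hcu}. Let $p_t$ be the probability mass function of $q_t(\xi_t)$, and let $p_*$ be the least positive value of any $p_t$.

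At time $t$ the two parties hold a secret $K_t\in\mathbb Z_{N_t}$, starting from $K_1=K$ and $N_1=\lfloor e^{nR_0}\rfloor$. While $N_t\ge n/p_*$, they assign to the quantizer values $j$ disjoint blocks of $\mathbb Z_{N_t}$ of sizes $\lfloor p_t(j)N_t\rfloor$. The sensor picks $Z_t$ uniformly in the block of $q_t(\xi_t)$ and sends $M_t=Z_t+K_t\bmod N_t$. The controller recovers $Z_t$, and hence $q_t(\xi_t)$. Both take $N_{t+1}$ to be the size of that block and $K_{t+1}$ to be the position of $Z_t$ in it. Once $N_t<n/p_*$, all remaining values are sent in the clear.

Condition on the whole noise sequence. If $K_t$ is uniform given $M^{t-1}$, then $M_t$ is uniform and independent of $Z_t$, so $K_{t+1}$ is uniform given $M^t$. By induction, the encrypted messages are independent and uniform on the sets $\mathbb Z_{N_t}$. Since $N_t$ is determined by $\mathcal H_t$, the leakage at time $t$ is at most a constant times the probability that encryption has stopped.

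While encryption continues, $N_{t+1}\ge(1-1/n)\,p_t(q_t(\xi_t))\,N_t$. The average entropy is below $R_0$, so by the law of large numbers the probability of stopping by time $n$ tends to zero. This proves secrecy.\hfill$\square$

\end{document}
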